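\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Fractional in time semilinear PDEs with $L^2$-controls]
{Optimal control of fractional in time semilinear PDEs with $L^2$-controls
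and dissipative nonlinearities of arbitrary growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control of $\partial_t^\gamma u+Au=f(u)+\B z$, $0<\gamma\le1$,
with controls that are only square integrable. The operator $A$ is self-adjoint
with compact resolvent, $e^{-tA}$ is sub-Markovian on a finite measure space,
and $f\in C^1(\R)$ satisfies $f(0)=0$ and $\sup f'<\infty$. The growth of $f$
and the space dimension are otherwise unrestricted. Distributed, Neumann,
Robin, Wentzell and Dirichlet controls are covered. We prove that the
control-to-state map is globally defined and continuously Fr\'echet
differentiable from $L^2$ into $L^2$, although the states may be unbounded.
First order optimality conditions follow on every convex admissible set. For
Allen--Cahn type nonlinearities, bounded data and a smaller class of control
operators, which excludes Dirichlet controls, the tracking functional is $C^2$
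on $L^2$. We also show that the condition on the time derivative of the control
imposed by Antil, Gal and Warma can be dropped in their own, non-Markovian,
framework.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Optimality conditions are the starting point for the analysis and the numerical
solution of control problems for partial differential equations (PDEs). For
semilinear equations they are normally derived in a state space on which the
nonlinearity acts as a differentiable map. The controls are then taken regular
enough for the states to lie in that space; see \cite{Tr}. This requirement is
severe for subdiffusion. For the Laplacian in $n$ variables and a time
derivative of order $\gamma$, the scaling dimension is $n+2/\gamma$, which is
large for small $\gamma$ even if $n=1$.

This paper removes the requirement for a wide class of problems
\begin{equation}\label{state}
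\begin{cases}
\partial_t^\gamma u+Au=f(u)+\B z&\text{in }Q:=(0,T)\times\Omega,\\
u(0)=u_0&\text{in }\Omega .
\end{cases}
\end{equation}
Here $\partial_t^\gamma$ is the Caputo derivative of order $\gamma\in(0,1]$,
$A$ is a self-adjoint diffusion operator, and $\B$ describes the action of the
control $z$ on a region $D$. The nonlinearities we have in mind include the
following.
\begin{itemize}
\item \textbf{Phase field models:} $f(u)=u-u^3$, or any polynomial of odd
degree with negative leading coefficient and $f(0)=0$.
\item \textbf{Strong absorption:} $f(u)=-\sinh u$ or $f(u)=-u\exp(u^2)$.
\item \textbf{Logistic growth:} $f(u)=ru(1-u)$, with nonnegative initial data
and nonnegative distributed controls.
\end{itemize}

Antil, Gal and Warma \cite{AGW} developed a general control theory for
\eqref{state} with $\gamma<1$. Their first order conditions
\cite[Theorem 4.8]{AGW} hold on a time interval on which the state does not
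blow up. They require that $f$ act smoothly between two fractional power spaces
of $A$, which limits its growth and the dimension, and that the controls satisfy
\begin{equation}\label{zreg}
\|\partial_tz(t)\|_{L^2(D)}\le Ct^{\rho-1},\qquad 0<t\le T,
\end{equation}
for some $\rho>0$. The introduction of \cite{AGW} expresses the belief that
\eqref{zreg} is indispensable, both for the optimality conditions and for the
differentiability of the control-to-state map. It also leaves open whether one
can work without strong Caputo derivatives.

Linear subdiffusion with box constraints is treated in \cite{JLZ}. Second order
conditions for time-fractional diffusion are given in \cite{TF}, by arguments
that use $L^\infty(\Omega)$-bounds on the states. Global solvability of
time-fractional equations with weakly monotone operators is proved in
\cite{LRS}. For $\gamma=1$, regularization yields optimality systems in which
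the term $f'(u)w$ of the adjoint equation is identified under growth conditions
on $f'$; see \cite{Ba}.

The closest work is that of Casas and Wachsmuth \cite{CW}, for $\gamma=1$ and
second order elliptic operators that need not be symmetric. They allow the same
nonlinearities as we do, with distributed $L^2$-controls. They identify the lack
of differentiability in $L^2$ as the main obstacle, and get around it by proving
that local minimizers are bounded when there are no constraints, $u_0$ is
bounded and the target is sufficiently integrable. That a solution map can be
differentiable when the superposition operator is not was shown by Christof
\cite{Ch} for an elliptic equation with a H\"older continuous nonlinearity.

Our main results assume that $A$ has compact resolvent, $e^{-tA}$ is
sub-Markovian, $u_0\in L^2(\Omega)$, $f\in C^1(\R)$, $f(0)=0$ and
$\sup f'<\infty$. The operator $\B$ either maps into the dual of the form domain
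of $A$, or obeys a maximum principle; see (H3) below. We prove the following.
\begin{itemize}
\item For every $T$, the control-to-state map is globally Lipschitz and
continuously Fr\'echet differentiable from $L^2((0,T)\times D)$ into $L^2(Q)$
(Theorems \ref{wp} and \ref{diff}). To our knowledge the differentiability is
new also for $\gamma=1$ and $A=-\Delta$.
\item For costs that are differentiable on $L^2$, first order conditions hold on
every convex admissible set (Theorem \ref{first}). The adjoint equation is
uniquely solvable, with no integrability assumption on $f'(u)$. Optimal controls
exist under the usual coercivity and semicontinuity assumptions
(Theorem \ref{exist}).
\item Under the further hypothesis (H4), the tracking functional is $C^2$ on
$L^2$ with globally bounded Hessian (Theorem \ref{second}). This covers the
Allen--Cahn equation with bounded data in every dimension, but not Dirichlet
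controls. With a Tikhonov term and possibly infinite box constraints, no-gap
second order conditions follow (Corollary \ref{nogap}).
\end{itemize}
Separately, Theorem \ref{abstract} removes \eqref{zreg} in the framework of
\cite{AGW}, where there is no Markov property and no sign condition, but $f$
must act between fractional power spaces. That theorem is a standard
application of the implicit function theorem.

The main results need a different argument. We measure states in a norm
$\|\cdot\|_*$ for which the adjoint state $w$ with source $k$ satisfies
\[
\int_Q\big(c-f'(u)\big)\,|w|\,|u|\le\|k\|_{L^2(Q)}\|u\|_*,
\qquad c\ge\sup f' .
\]
Thus the set where $u$ is large contributes little to the adjoint equation,
however large $|f'(u)|$ is there. The tools have classical origins. We use an
integrated form of Kato's inequality \cite{Ka} and the $L^1$-method of Brezis
and Strauss \cite{BS}; see \cite{GV,KR} for boundary data and for Dirichlet
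forms. The norm $\|\cdot\|_*$ comes from the balayage order of potential theory
\cite{DM}. It is a dual version of domination by parabolic potentials, as used
by Pierre \cite{Pi}.

Section \ref{s2} contains the hypotheses and the linear estimates.
Section \ref{s3} treats the state equation, and Section \ref{s4} the adjoint
equation and the first order theory. Section \ref{s5} is devoted to second order
conditions. Section \ref{s6} gives applications and three examples that mark the
limits of the theory. The more routine proofs are in the Appendix.

\section{The functional setting}\label{s2}

Fix $T>0$, $\gamma\in(0,1]$ and finite measure spaces $\Omega$ and $D$. Set
$Z:=L^2((0,T)\times D)$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and
$\langle v,w\rangle:=\int_Qvw$, and keep this bracket for the induced dualities.
An operator is called \emph{positive} if it preserves nonnegativity of functions.

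\begin{enumerate}
\item[(HA)] $A\ge0$ is self-adjoint in $L^2(\Omega)$ and has compact resolvent.
\end{enumerate}
Let $V_\alpha:=D((I+A)^{\alpha/2})$ and $V_{-\alpha}:=V_\alpha^*$ for
$\alpha\ge0$, and let $\cV_\alpha:=L^2((0,T);V_\alpha)$ for $\alpha\in\R$.
\begin{enumerate}
\item[(H1)] If $0\le v\le1$, then $0\le e^{-tA}v\le1$ for all $t>0$.
\item[(H2)] $u_0\in L^2(\Omega)$, $f\in C^1(\R)$, $f(0)=0$, and $f'\le c$ for
some $c\ge0$.
\item[(H3)] One of the following holds.
\begin{enumerate}
\item[(a)] $\B\in\cL(L^2(D),V_{-1})$.
\item[(b)] $\B\in\cL(L^2(D),V_{\widetilde\alpha})$ for some
$\widetilde\alpha>-2$, $\B^*v\ge0$ whenever $0\le v\in V_2$, and
$(I+A)^{-1}\B1\in L^\infty(\Omega)$.
\end{enumerate}
\end{enumerate}
These hypotheses are in force throughout, except in Theorem \ref{abstract} and
Example \ref{blow}. Constants hidden in $\lesssim$ may depend on the fixed data.
They never depend on the control, on a potential $a$ or on a truncation index.

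For $\lambda\ge0$ put $A_\lambda:=A+(\lambda-c)I$. Using the Mittag-Leffler
functions, define
\begin{equation}\label{UG}
(U_\lambda v)(t):=E_{\gamma,1}(-t^\gamma A_\lambda)v,\qquad
(G_\lambda h)(t):=\int_0^ts^{\gamma-1}E_{\gamma,\gamma}(-s^\gamma A_\lambda)h(t-s)\,ds .
\end{equation}
Thus $U_\lambda v+G_\lambda h$ is the mild solution of
$\partial_t^\gamma y+A_\lambda y=h$, $y(0)=v$. We abbreviate
\[
U:=U_0,\qquad G:=G_0,\qquad K:=G\B,\qquad\sigma:=c+1 .
\]
The adjoint $G_\lambda^*$ is obtained from $G_\lambda$ by reversing time. Every
statement about $G_\lambda$ therefore has a counterpart for $G_\lambda^*$, which
we use without comment. The following facts are proved in the Appendix.

\begin{proposition}\label{lin}
Let $\lambda\ge0$ and $1\le p\le\infty$.
\begin{enumerate}[(i)]
\item $G_\lambda\in\cL(L^p(Q))$ and $U_\lambda\in\cL(L^p(\Omega),L^p(Q))$ are
positive, and $\|G_\lambda\|\le(\lambda-c)^{-1}$ if $\lambda>c$. The norm of $G$
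with respect to $\|e^{-\xi t}\cdot\|_p$ tends to $0$ as $\xi\to\infty$.
\item $I+\lambda G$ and $I-\lambda G_\lambda$ are mutually inverse, and
\[
G_\lambda=(I-\lambda G_\lambda)G=G(I-\lambda G_\lambda),\qquad
U_\lambda=(I-\lambda G_\lambda)U .
\]
In particular $G-G_\lambda$ is positive. Moreover $\lambda G_\lambda\to I$
strongly in $L^2(Q)$ as $\lambda\to\infty$.
\item $G_\lambda\in\cL(\cV_\alpha,\cV_{\alpha+2})$, and
$G_\lambda:\cV_\alpha\to L^2(Q)$ is compact if $\alpha>-2$. In particular
$K:Z\to L^2(Q)$ is compact.
\item $\|G_\sigma h\|_{\cV_1}^2\le\langle h,G_\sigma h\rangle$ for
$h\in\cV_{-1}$.
\item Under (H3)(b), $G_\lambda\B$ is positive and $K1\in L^\infty(Q)$.
\end{enumerate}
\end{proposition}

We record two consequences. If $v=G(h-b)$ with $h\in\cV_{-1}$ and $b\in L^2(Q)$,
then $v=G_\sigma(h-b+\sigma v)$, and so
\begin{equation}\label{energy}
\|v\|_{\cV_1}^2+\langle b,v\rangle\le\langle h,v\rangle+\sigma\|v\|_2^2 .
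\end{equation}
If $a\in L^\infty(Q)$ and $y,k\in L^2(Q)$, then by (i) the equations
$v+G(av)=y$ and $w=G^*(k-aw)$ are uniquely solvable in $L^2(Q)$. Pairing the
first one with $k-aw$ gives
\begin{equation}\label{dual}
\langle k,v\rangle=\langle k-aw,y\rangle .
\end{equation}

Let $L^1_G$ be the space of measurable $b:Q\to\R$ with
$\|b\|_G:=\langle|b|,G^*1\rangle<\infty$. It contains $L^1(Q)$. By monotone
convergence, each $G_\lambda$ extends to a map $L^1_G\to L^1(Q)$, the identities
$G_\lambda=(I-\lambda G_\lambda)G$ and $G=(I+\lambda G)G_\lambda$ persist, and
$\|b\|_G=\|G|b|\|_1$.

For $y,\psi\in L^1(Q)$ write $y\prec\psi$ if
$|(I-\lambda G_\lambda)y|\le(I-\lambda G_\lambda)\psi$ for all $\lambda>0$. Such
relations may be added. By Proposition \ref{lin},
\[
Gr\prec G|r|\quad(r\in L^1_G),\qquad Uv\prec U|v|,\qquad
\text{and, under (H3)(b),}\quad Kz\prec K|z| .
\]

\begin{lemma}[\textbf{Kato's inequality}]\label{kato}
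Let $a:Q\to[0,\infty)$ be measurable and $v\in L^1(Q)$.
\begin{enumerate}[(i)]
\item If $av\in L^1_G$ and $v+G(av)=y\prec\psi$, then $|v|+G(a|v|)\le\psi$.
\item If $a$ is bounded, $r\in L^1(Q)$ and $v=G(r-av)$, then
$\|v\|_1+\|av\|_1\lesssim\|r\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Applying $I-\lambda G_\lambda$ gives
$v=G_\lambda((\lambda-a)v)+(I-\lambda G_\lambda)y$. Hence
\[
(I-\lambda G_\lambda)|v|\le G_\lambda\big((|\lambda-a|-\lambda)|v|\big)
+(I-\lambda G_\lambda)\psi .
\]
Since $I+\lambda G$ is positive, we get
$|v|\le G((|\lambda-a|-\lambda)|v|)+\psi$. The factor $|\lambda-a|-\lambda$ has
modulus at most $a$ and tends to $-a$ as $\lambda\to\infty$. Dominated
convergence gives the claim.

(ii) By (i), $\|v\|_1\lesssim\|r\|_1$. For $\lambda>\max\{c,\|a\|_\infty\}$, the
identity $v=G_\lambda(r+(\lambda-a)v)$ yields
$(\lambda-c)\|v\|_1\le\|r\|_1+\lambda\|v\|_1-\|av\|_1$. Thus
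$\|av\|_1\le\|r\|_1+c\|v\|_1$.
\end{proof}

We now introduce the norm in which the states are measured.

\begin{definition}\label{defM}
Let $\cM$ be the set of all $\nu\in L^1(Q)$ such that $G^*|\nu|\le G^*k$ for
some $k\ge0$ with $\|k\|_2\le1$. For measurable $y$ set
\[
\|y\|_*:=\sup_{\nu\in\cM}\int_Q|\nu y|\in[0,\infty].
\]
\end{definition}

The set $\cM$ is convex. It contains the unit ball of $L^2(Q)$, so
$\|y\|_2\le\|y\|_*$. Together with $\nu$ it contains every measurable function
of modulus at most $|\nu|$. Hence, for $y\in L^2(Q)$, the number $\|y\|_*$ is
the supremum of $\langle\nu,y\rangle$ over the bounded functions $\nu\in\cM$.

\begin{lemma}\label{star}
\begin{enumerate}[(i)]
\item $\|Uv\|_*\lesssim\|v\|_{L^2(\Omega)}$,
$\|Gh\|_*\lesssim\|h\|_{\cV_{-1}}$ and $\|Kz\|_*\lesssim\|z\|_Z$.
\item If $0\le a\in L^\infty(Q)$ and $v+G(av)=y$ in $L^2(Q)$, then
$\|v\|_*\le2\|y\|_*$.
\item For $\nu$ in the span of $\cM$, define $K^*\nu\in Z$ by
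$(K^*\nu,z)_Z:=\langle\nu,Kz\rangle$. Then
\[
\omega(\delta):=\sup\{\|K^*\nu\|_Z:\ \nu\in\cM,\ \|\nu\|_1\le\delta\}\to0
\quad\text{as }\delta\to0 .
\]
Moreover $\|G^*\nu\|_{\cV_1}\lesssim1$ for $\nu\in\cM$, and
$K^*\nu=\B^*G^*\nu$ under (H3)(a).
\end{enumerate}
\end{lemma}

\begin{proof}
In Steps 1--4, $\nu\in\cM$ is bounded, $\mu:=|\nu|$, and $k$ is as in
Definition \ref{defM}.

\emph{Step 1: initial data.} Let $\psi:=U|v|$, so that $|Uv|\le\psi$. Since
$\lambda G_\lambda\psi=G(\lambda U_\lambda|v|)$ and $U_\lambda|v|\ge0$, we have
$\langle\mu,\lambda G_\lambda\psi\rangle\le\langle k,\lambda G_\lambda\psi\rangle$.
Letting $\lambda\to\infty$ gives $\langle\mu,\psi\rangle\le\|\psi\|_2$. This is
the first bound in (i).

\emph{Step 2: data in $\cV_{-1}$.} The operator $H:=G_\sigma+G_\sigma^*$ is
symmetric, compact and positive. By Proposition \ref{lin}(iv),
$[v]:=\langle v,Hv\rangle^{1/2}$ is a Hilbert seminorm on $L^2(Q)$, and
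$\|G_\sigma^*\nu\|_{\cV_1}\le[\nu]\le[\mu]$. As $G^*=(I+\sigma G^*)G_\sigma^*$,
it follows that
\begin{equation}\label{V1}
\|G^*\nu\|_{\cV_1}\lesssim[\mu].
\end{equation}
Put $\ell:=k+\sigma G^*k\ge0$. Then $\|\ell\|_2\lesssim1$ and
$G_\sigma^*\mu\le G^*\mu\le G^*k=G_\sigma^*\ell\le H\ell$. Therefore
\[
[\mu]^2=2\langle\mu,G_\sigma^*\mu\rangle\le2\langle\mu,H\ell\rangle\le2[\mu][\ell],
\]
and $[\mu]\lesssim1$. With \eqref{V1} this proves the second bound in (i), and
the third one in case (a).

Since $H$ is compact, the functions $\ell$ that occur here form a totally
bounded set for $[\,\cdot\,]$. Given $\varepsilon>0$, choose for it a finite
$\varepsilon$-net of bounded functions $\ell_i$. For a suitable $i$,
\[
[\mu]^2\le2\langle\mu,H\ell_i\rangle+2\varepsilon[\mu]
\le C_\varepsilon\|\mu\|_1+C\varepsilon .
\]
By \eqref{V1}, in case (a) we obtain $\|K^*\nu\|_Z\to0$ uniformly as
$\|\nu\|_1\to0$.

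\emph{Step 3: case (b).} The functions $G^*k\pm G^*\nu\in\cV_2$ are nonnegative.
Hence $|K^*\nu|\le K^*k$, which proves the third bound in (i). Also
$\|K^*\nu\|_{L^1}\le\langle\mu,K1\rangle\lesssim\|\nu\|_1$. For every $M>0$,
\[
\|K^*\nu\|_Z^2\le CM\|\nu\|_1+\int_{\{K^*k>M\}}(K^*k)^2 .
\]
The last integral tends to $0$ as $M\to\infty$, uniformly in $k$, because $K^*$
is compact on $L^2(Q)$. Again $\|K^*\nu\|_Z\to0$ uniformly as $\|\nu\|_1\to0$.

\emph{Step 4: proof of (ii).} Let $w=G^*(\nu-aw)$. Lemma \ref{kato} gives
$G^*(a|w|)\le G^*\mu$, so $aw\in\cM$. By \eqref{dual},
$\langle\nu,v\rangle=\langle\nu-aw,y\rangle\le2\|y\|_*$.

\emph{Step 5: unbounded $\nu\in\cM$.} By (i), $K^*\nu$ is well defined. Put
$\nu_j:=\nu\one_{\{|\nu|\le j\}}\in\cM$. Dominated convergence shows that
$K^*\nu_j\rightharpoonup K^*\nu$ in $Z$. Also $G^*\nu_j\to G^*\nu$ in $L^1(Q)$,
hence weakly in $\cV_1$ by Step 2. Since $\|\nu_j\|_1\le\|\nu\|_1$, (iii)
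follows from Steps 2 and 3.
\end{proof}

\section{Global well-posedness of the state equation}\label{s3}

We use the solution formula of \cite[Definition 3.1]{AGW}, but do not ask for
continuity in time.

\begin{definition}\label{mild}
A \emph{mild solution} of \eqref{state} is a function $u\in L^2(Q)$ such that
$G_c|f(u)|\in L^1(Q)$ and
\[
u=U_cu_0+G_cf(u)+G_c\B z\quad\text{a.e. in }Q .
\]
\end{definition}

Since $A_c=A$, the definition does not depend on $c$. Put $g(s):=cs-f(s)$, so
that $g'\ge0$ and $g(0)=0$. By Proposition \ref{lin}(ii), $u\in L^2(Q)$ is a
mild solution if and only if $g(u)\in L^1_G$ and
\begin{equation}\label{mild2}
u+Gg(u)=Uu_0+Kz .
\end{equation}
Define
\[
\Theta(s):=\max_{|r|\le s}g'(r),\qquad g_j(s):=\int_0^s\min\{g'(r),j\}\,dr .
\]
Then $g_j$ is Lipschitz, and $g_j=g$ on $[-s,s]$ if $j\ge\Theta(s)$. By
Proposition \ref{lin}(i) and the contraction principle, \eqref{mild2} with $g_j$
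in place of $g$ has a unique solution $\cS_j(z)\in L^2(Q)$. It depends
continuously in $L^2(Q)$ on the right-hand side. The next theorem is proved in
the Appendix.

\begin{theorem}[\textbf{Global solutions for $L^2$-controls}]\label{wp}
Assume (HA) and (H1)--(H3). For every $z\in Z$, problem \eqref{state} has a
unique mild solution $\cS(z)$. Moreover $\cS_j\to\cS$ in $L^1(Q)$, uniformly on
bounded subsets of $Z$. The estimates
\begin{equation}\label{lip}
\|\cS(z)\|_*\lesssim\|u_0\|_{L^2(\Omega)}+\|z\|_Z,\qquad
\|\cS(z)-\cS(\tilde z)\|_*\lesssim\|z-\tilde z\|_Z
\end{equation}
hold for $\cS$ and for all $\cS_j$. If (H3)(a) holds and
$u_0\in L^\infty(\Omega)$, then $g(\cS(z))\in L^1(Q)$.
\end{theorem}

\section{The control problem and its optimality system}\label{s4}

We begin with the adjoint problem
\begin{equation}\label{adj}
\partial_{t,T}^\gamma w+Aw=f'(u)w+k\quad\text{in }Q,\qquad
(I_{t,T}^{1-\gamma}w)(T)=0 .
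\end{equation}
Here $\partial_{t,T}^\gamma$ and $I_{t,T}^{1-\gamma}$ are the right
Riemann--Liouville derivative and integral. A mild solution of \eqref{adj} is a
function $w\in L^2(Q)$ with $f'(u)w\in L^1(Q)$ and $w=G_c^*(f'(u)w+k)$. With
$a=g'(u)$ this is equivalent to
\begin{equation}\label{adj2}
w\in L^2(Q),\qquad aw\in L^1(Q),\qquad w=G^*(k-aw).
\end{equation}
We solve \eqref{adj2} for measurable potentials in the classes
\[
\cA_R:=\{a:\ 0\le a\le\Theta(\phi)\text{ for some }\phi\ge0
\text{ with }\|\phi\|_*\le R\},\qquad\cA:=\bigcup_{R>0}\cA_R .
\]
By \eqref{lip}, $g'(\cS(z))\in\cA$ for every $z\in Z$. If $a\in\cA_R$, then
$a\wedge j:=\min\{a,j\}\in\cA_R$.

\begin{proposition}[\textbf{The adjoint equation}]\label{adjoint}
For $a\in\cA$ and $k\in L^2(Q)$, problem \eqref{adj2} has a unique solution
$w=w[a,k]$. It is linear in $k$ and satisfies
\[
aw\in\|k\|_2\,\cM,\qquad\|w\|_{\cV_1}\lesssim\|k\|_2,\qquad
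\|w\|_1+\|aw\|_1\lesssim\|k\|_1 .
\]
If $a_m,\tilde a_m\in\cA_R$ and $a_m-\tilde a_m\to0$ in measure, then
\begin{equation}\label{stab}
\sup_{\|k\|_2\le1}\big\|a_mw[a_m,k]-\tilde a_mw[\tilde a_m,k]\big\|_1\to0 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume $\|k\|_2\le1$. By Lemma \ref{kato}, every solution satisfies
$|w|+G^*(a|w|)\le G^*|k|$. This gives uniqueness, $\|w\|_2\lesssim1$ and
$aw\in\cM$.

Suppose that $0\le a,\tilde a\le\Theta(\phi)$ and that corresponding solutions
$w,\tilde w$ exist. Let $Q_s:=\{\phi\le s\}$. Since $aw,\tilde a\tilde w\in\cM$,
\[
\int_{Q\setminus Q_s}\big(a|w|+\tilde a|\tilde w|\big)
\le\frac1s\int_Q\big(a|w|+\tilde a|\tilde w|\big)\phi\le\frac{2\|\phi\|_*}{s}.
\]
Write $aw-\tilde a\tilde w=a\one_{Q_s}(w-\tilde w)+r$, where
\[
r:=(a-\tilde a)\tilde w\one_{Q_s}+(aw-\tilde a\tilde w)\one_{Q\setminus Q_s}.
\]
Then $w-\tilde w=G^*(-r-a\one_{Q_s}(w-\tilde w))$, and the potential
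$a\one_{Q_s}$ is bounded. Lemma \ref{kato}(ii) yields, with constants
independent of $s$,
\begin{equation}\label{key}
\|aw-\tilde a\tilde w\|_1\lesssim\|r\|_1
\lesssim\|(a-\tilde a)\one_{Q_s}\|_2+\frac{\|\phi\|_*}{s}.
\end{equation}

For existence, let $a_j:=a\wedge j$ and let $w_j$ be the solution for this
bounded potential. If $i,j\ge\Theta(s)$, then $a_i=a_j$ on $Q_s$. By
\eqref{key}, $(a_jw_j)$ is a Cauchy sequence in $L^1(Q)$. Hence
$w_j=G^*(k-a_jw_j)$ converges in $L^1(Q)$ to some $w$ with $|w|\le G^*|k|$.
Passing to an a.e. convergent subsequence, we see that the limit of $a_jw_j$ is
$aw$. Thus $w$ solves \eqref{adj2}. The $L^1$-bound follows from
Lemma \ref{kato}(ii) in the limit, and the $\cV_1$-bound from
Lemma \ref{star}(iii).

Finally, $a_m$ and $\tilde a_m$ have a common majorant $\Theta(\phi_m)$ with
$\|\phi_m\|_*\le2R$. For fixed $s$, the first term on the right of \eqref{key}
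tends to zero by bounded convergence. Letting $s\to\infty$ afterwards proves
\eqref{stab}.
\end{proof}

For $a\in\cA$ define $\cR_a\in\cL(Z,L^2(Q))$ through its adjoint:
\begin{equation}\label{Ra}
\cR_a^*k:=K^*(k-aw)=:\B^*w,\qquad w=w[a,k].
\end{equation}
In case (H3)(a), the notation $\B^*w$ has its usual meaning by
Lemma \ref{star}(iii). In case (b) it has its usual meaning when $a$ is bounded,
because then $w\in\cV_2$. The next corollary shows that in general $\B^*w$ is
the limit in $Z$ of $\B^*w[a\wedge j,k]$.

\begin{corollary}\label{cont}
We have $\|\cR_a\|\lesssim1$. If $a$ is bounded, then $\eta=\cR_ah$ solves
$\eta+G(a\eta)=Kh$. If $a_m,\tilde a_m\in\cA_R$ and $a_m-\tilde a_m\to0$ in
measure, then $\|\cR_{a_m}-\cR_{\tilde a_m}\|\to0$. In particular,
$\cR_{a\wedge j}\to\cR_a$ in norm, and $\cR_a$ is compact.
\end{corollary}

\begin{proof}
The first two claims follow from Lemma \ref{star}(i) and \eqref{dual}. Let
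$\delta_m$ be the supremum in \eqref{stab}. The differences occurring there
belong to $2\cM$, so
$\|\cR_{a_m}^*-\cR_{\tilde a_m}^*\|\le2\omega(\delta_m/2)\to0$. Each
$\cR_{a\wedge j}$ is compact because $K$ is.
\end{proof}

\begin{theorem}[\textbf{Differentiability on $L^2$}]\label{diff}
Assume (HA) and (H1)--(H3). The map $\cS:Z\to L^2(Q)$ is Fr\'echet
differentiable, with
\[
d\cS(z)=\cR_{g'(u)},\qquad u=\cS(z).
\]
The map $d\cS:Z\to\cL(Z,L^2(Q))$ is bounded, and it is uniformly continuous on
bounded sets. If $z_m\rightharpoonup z$ in $Z$, then $\cS(z_m)\to\cS(z)$ in
$L^2(Q)$.
\end{theorem}

\begin{proof}
For controls $z,\tilde z$ with states $u,\tilde u$, put
\[
\bar a(z,\tilde z):=\int_0^1g'\big(u+\tau(\tilde u-u)\big)\,d\tau
\le\Theta(|u|+|\tilde u|).
\]
Define $\bar a_j$ in the same way from $g_j$ and $\cS_j$. By \eqref{lip}, all
these potentials lie in a single class $\cA_R$ when $z,\tilde z$ range over a
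bounded set. Subtracting the truncated equations gives
$\cS_j(\tilde z)-\cS_j(z)=\cR_{\bar a_j}(\tilde z-z)$. By Theorem \ref{wp},
$\bar a_j\to\bar a$ in measure. Corollary \ref{cont} therefore gives
\begin{equation}\label{mean}
\cS(\tilde z)-\cS(z)=\cR_{\bar a(z,\tilde z)}(\tilde z-z).
\end{equation}

Let $(z_m)$, $(\tilde z_m)$ be bounded sequences whose states satisfy
$u_m-\tilde u_m\to0$ in measure. The states are bounded in $L^2(Q)$, and $g'$ is
uniformly continuous on bounded intervals. Hence
$\bar a(z_m,\tilde z_m)-g'(u_m)$ and $g'(\tilde u_m)-g'(u_m)$ tend to zero in
measure. By Corollary \ref{cont},
\begin{equation}\label{conv}
\|\cR_{\bar a(z_m,\tilde z_m)}-\cR_{g'(u_m)}\|
+\|\cR_{g'(\tilde u_m)}-\cR_{g'(u_m)}\|\to0 .
\end{equation}
By \eqref{lip}, this applies whenever $\|z_m-\tilde z_m\|_Z\to0$. Together with
\eqref{mean} it proves the assertions about $d\cS$.

Let $z_m\rightharpoonup z$. Since $K$ is compact, $\cS_j(z_m)\to\cS_j(z)$ for
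each $j$. The uniform convergence in Theorem \ref{wp} gives
$\cS(z_m)\to\cS(z)$ in $L^1(Q)$. By \eqref{conv}, $\cR_{\bar a(z,z_m)}$
converges in norm to the compact operator $d\cS(z)$. Now \eqref{mean} gives
convergence in $L^2(Q)$.
\end{proof}

Given $J_1:L^2(Q)\to\R$, $J_2:Z\to\R$ and a nonempty convex set
$Z_{ad}\subset Z$, consider
\begin{equation}\label{P}
\min_{z\in Z_{ad}}\cJ(z):=J_1(\cS(z))+J_2(z).
\end{equation}

\begin{theorem}[\textbf{Existence of a minimizer}]\label{exist}
Assume (HA) and (H1)--(H3). Let $Z_{ad}$ be closed, let $J_1$ be lower
semicontinuous and bounded below, and let $J_2$ be convex and continuous. If
$Z_{ad}$ is bounded or $J_2$ is coercive, then \eqref{P} has a solution.
\end{theorem}

\begin{proof}
A minimizing sequence is bounded, so a subsequence converges weakly to some
$z_*\in Z_{ad}$. The states converge strongly by Theorem \ref{diff}, and $J_2$
is weakly lower semicontinuous. Hence $z_*$ is a minimizer.
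\end{proof}

\begin{theorem}[\textbf{First order conditions}]\label{first}
Assume (HA) and (H1)--(H3). Let $z_*$ be a local minimizer of \eqref{P} and
$u_*=\cS(z_*)$. Suppose that $J_1$ and $J_2$ are Fr\'echet differentiable at
$u_*$ and $z_*$. Then \eqref{adj}, with $u=u_*$ and $k=\nabla J_1(u_*)$, has a
unique mild solution $w$. It belongs to $\cV_1$, the function $\B^*w$ of
\eqref{Ra} belongs to $Z$, and
\begin{equation}\label{VI}
\int_0^T\big(\B^*w+\nabla J_2(z_*),\,z-z_*\big)_{L^2(D)}\,dt\ge0
\qquad\text{for all }z\in Z_{ad}.
\end{equation}
\end{theorem}

\begin{proof}
Proposition \ref{adjoint} gives $w$. By Theorem \ref{diff} and \eqref{Ra},
$\nabla\cJ(z_*)=\B^*w+\nabla J_2(z_*)$. The right derivative of
$\tau\mapsto\cJ(z_*+\tau(z-z_*))$ at $0$ is nonnegative, which is \eqref{VI}.
\end{proof}

Only minimality along segments was used. The theorem therefore also applies to
local minimizers for a stronger norm, such as the one associated with
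\eqref{zreg}.

We close the section by returning to the framework of \cite{AGW}. There $f$ acts
from $V_\alpha$ into $V_\beta$ with a locally Lipschitz derivative. The next
theorem, proved in the Appendix, needs neither \eqref{zreg}, nor a second
derivative of $f$, nor the condition $u_0\in V_{\beta+2}$ of that paper.

\begin{theorem}[\textbf{The non-Markovian case}]\label{abstract}
Assume (HA), but not (H1)--(H3), and take $c=0$ in \eqref{UG}. Let
$\alpha-\beta\in[0,2)$, $\alpha-\widetilde\alpha\in[0,2)$, and
\[
u_0\in V_\alpha,\quad f\in C^1(V_\alpha;V_\beta),\quad
\B\in\cL(L^2(D),V_{\widetilde\alpha}),\quad
\frac{2}{\gamma(2-\alpha+\widetilde\alpha)}<q\le\infty .
\]
Put $X:=C([0,T];V_\alpha)$ and $Z_q:=L^q((0,T);L^2(D))$. Let $\mathcal U$ be the
set of $z\in Z_q$ for which $u=Uu_0+Gf(u)+G\B z$ has a solution $u\in X$.
\begin{enumerate}[(i)]
\item The solution $u=\cS(z)$ is unique, $\mathcal U$ is open in $Z_q$, and
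$\cS\in C^1(\mathcal U;X)$.
\item For $z\in\mathcal U$ and $k\in L^1((0,T);V_{-\alpha})$, the equation
$w=G^*(f'(u)^*w+k)$ has a unique solution in $L^1((0,T);V_{-\beta})$. It belongs
to $L^{q'}((0,T);V_{-\widetilde\alpha})$, where $1/q+1/q'=1$.
\item Let $Z_{ad}\subset Z_q$ be convex, and let $z_*$ be a local minimizer of
$\cJ$ on $Z_{ad}\cap\mathcal U$. Suppose that $J_1:X\to\R$ and $J_2:Z_q\to\R$
are Fr\'echet differentiable at $\cS(z_*)$ and $z_*$, with derivatives
represented by $k\in L^1((0,T);V_{-\alpha})$ and $\nabla J_2(z_*)\in Z_{q'}$.
Then \eqref{VI} holds.
\end{enumerate}
\end{theorem}

\section{A second order result for tracking functionals}\label{s5}

In this section
\begin{equation}\label{track}
\cJ(z)=\frac12\|\cS(z)-z_Q\|_2^2+\frac\zeta2\|z\|_Z^2,\qquad\zeta\ge0,
\end{equation}
and we add the following hypothesis.
\begin{enumerate}
\item[(H4)] $u_0\in L^\infty(\Omega)$, $z_Q\in L^\infty(Q)$,
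$\B\in\cL(L^2(D),V_{\widetilde\alpha})$ for some $\widetilde\alpha>-1$, and
$f\in C^2(\R)$ satisfies $|s|+|f''(s)|\lesssim1+|f'(s)|$ on $\R$.
\end{enumerate}
The last condition is equivalent to $|s|+|g''(s)|\lesssim1+g'(s)$. It implies
that $\log(1+g')$ is Lipschitz, so
\begin{equation}\label{shift}
1+g'(s+r)\lesssim1+g'(s)\qquad\text{for }|r|\le1 .
\end{equation}
Under (H4) the map $\cS$ need not be twice differentiable; see
Example \ref{holder}. The cost is nevertheless $C^2$, because the adjoint state
is bounded and the linearized states satisfy the following estimate.

\begin{lemma}\label{tail}
Assume (H4). Uniformly in $a\in\cA$ and $\|h\|_Z\le1$, the function
$\eta=\cR_ah$ satisfies
\[
\int_Q(1+a)\eta^2\lesssim1,\qquad
\lim_{M\to\infty}\int_{\{|\eta|>M\}}(1+a)\eta^2=0 .
\]
\end{lemma}

\begin{proof}
By Corollary \ref{cont} and Fatou's lemma we may assume that $a$ is bounded. For
$\ell\in\cV_{-1}$ let $\eta_\ell=G(\ell-a\eta_\ell)$, and consider the seminorm
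$e(\ell):=\|(1+a)^{1/2}\eta_\ell\|_2$. Lemma \ref{star} gives
$\|\eta_\ell\|_2\lesssim\|\ell\|_{\cV_{-1}}$. If $\ell\in L^2(Q)$, then
$|\eta_\ell|\le G|\ell|$ by Lemma \ref{kato}. Hence \eqref{energy} yields
\[
e(\ell)\lesssim\|\ell\|_{\cV_{-1}},\qquad\text{and}\qquad
e(\ell)^2\lesssim\|\ell\|_2\,\|G|\ell|\|_2\quad\text{for }\ell\in L^2(Q).
\]
Taking $\ell=\B h$ proves the first claim.

Let $\varepsilon>0$. Since $\widetilde\alpha>-1$, there is a finite rank
spectral projection $\Pi$ of $A$ with $e((I-\Pi)\B h)\le\varepsilon$ for all $a$
and $h$. The functions $\ell:=\Pi\B h$ form a bounded set in $L^2(Q)$. The tails
$|\ell|\one_{\{|\ell|>L\}}$ are thus bounded in $L^2(Q)$ and $O(1/L)$ in
$L^1(Q)$. As $G$ is compact, their images under $G$ tend to zero in $L^2(Q)$,
uniformly in $h$. Fix $L$ such that $e(\ell\one_{\{|\ell|>L\}})\le\varepsilon$
for all $a$ and $h$.

Write $\eta=\eta'+\eta''$, where $\eta'$ corresponds to the source
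$\ell\one_{\{|\ell|\le L\}}$. Then $|\eta'|\le L\|G1\|_\infty$ and
$\int_Q(1+a)|\eta''|^2\le4\varepsilon^2$. For $M\ge2L\|G1\|_\infty$ we have
$|\eta|\le2|\eta''|$ on $\{|\eta|>M\}$. The integral over this set is therefore
at most $16\varepsilon^2$.
\end{proof}

\begin{theorem}[\textbf{Smoothness of the cost}]\label{second}
Assume (HA) and (H1)--(H4). The functional \eqref{track} belongs to $C^2(Z)$.
Its Hessian is the quadratic form
\[
\cH_z(h)=\int_Q\big(1+wf''(u)\big)\big(d\cS(z)h\big)^2+\zeta\|h\|_Z^2,
\]
where $u=\cS(z)$ and $w$ solves \eqref{adj} with $k=u-z_Q$. Moreover
$\|w\|_\infty\lesssim1$ and $|\cH_z(h)|\lesssim\|h\|_Z^2$, uniformly in
$z\in Z$.
\end{theorem}

\begin{proof}
\emph{Step 1: the adjoint state is bounded.} Put $a:=g'(u)$, $a_j:=a\wedge j$,
$k_j:=k\one_{\{a\le j\}}$ and $w_j:=w[a_j,k_j]$. By (H4),
$|k_j|\lesssim1+a_j$. For $r\in L^2(Q)$ let $p=G(r-a_jp)$. By \eqref{dual} and
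Lemma \ref{kato}(ii),
\[
|\langle w_j,r\rangle|=|\langle k_j,p\rangle|
\lesssim\|p\|_1+\|a_jp\|_1\lesssim\|r\|_1 .
\]
Thus $\|w_j\|_\infty\lesssim1$. Since $k_j\to k$ in $L^2(Q)$,
Proposition \ref{adjoint} shows that $w_j\to w$ in $L^1(Q)$. Hence
$\|w\|_\infty\lesssim1$. The bound on $\cH_z$ follows from Lemma \ref{tail}.

\emph{Step 2: an exact expansion.} Let $v:=\cS(z+h)-u$,
$\bar a:=\bar a(z,z+h)$ and $b:=g(u+v)-g(u)$. By Theorem \ref{wp},
$b\in L^1(Q)$. Taylor's formula gives
\[
b-av=\tfrac12\kappa v^2,\qquad
\kappa:=2\int_0^1(1-\tau)g''(u+\tau v)\,d\tau,\qquad|\kappa|\lesssim1+\bar a .
\]
By \eqref{mean} and Lemma \ref{tail}, $\kappa v^2\in L^1(Q)$, and so
$av\in L^1(Q)$. Pairing $v+Gb=Kh$ with the bounded function $k_j-a_jw_j$ gives
\[
\langle k_j,v\rangle+\langle w_j,b-a_jv\rangle=\langle k_j,\cR_{a_j}h\rangle .
\]
By dominated convergence and Corollary \ref{cont}, this becomes
$\langle k,v-\cR_ah\rangle=-\frac12\int_Qw\kappa v^2$ in the limit. Therefore
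\begin{equation}\label{expand}
\cJ(z+h)-\cJ(z)-d\cJ(z)h=\frac12\int_Q(1-w\kappa)v^2+\frac\zeta2\|h\|_Z^2 .
\end{equation}

\emph{Step 3: the remainder.} Fix $z$. We claim that
\begin{equation}\label{strict}
\cJ(x+h)-\cJ(x)-d\cJ(x)h-\tfrac12\cH_z(h)=o(\|h\|_Z^2)
\quad\text{as }(x,h)\to(z,0).
\end{equation}
Let $z_m\to z$, $t_m\downarrow0$ and $\|h_m\|_Z=1$. Attach the index $m$ to the
quantities $a,\bar a,w,v,\kappa$ formed with the pair $(z_m,t_mh_m)$. Put
$\bar\eta_m:=v_m/t_m=\cR_{\bar a_m}h_m$ and $\eta_m:=\cR_ah_m$. By
Corollary \ref{cont}, $\bar\eta_m-\eta_m\to0$ in $L^2(Q)$. In view of
\eqref{expand}, it remains to show that
\begin{equation}\label{goal}
\int_Q\big(w_m\kappa_m\bar\eta_m^2-wg''(u)\eta_m^2\big)\to0 .
\end{equation}

Choose $\chi\in C_c(\R)$ with $0\le\chi(s)\le s^2$ and $\chi(s)=s^2$ for
$|s|\le M$. Replace the squares in \eqref{goal} by $\chi(\bar\eta_m)$ and
$\chi(\eta_m)$. By Step 1 and Lemma \ref{tail}, the error tends to zero as
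$M\to\infty$, uniformly in $m$.

Now fix $M$. By Proposition \ref{adjoint}, $w_m\to w$ and $a_mw_m\to aw$ in
$L^1(Q)$. Also $\kappa_m\to g''(u)$ in measure. The modified integrand thus
tends to zero in measure. For large $m$ we have $|v_m|\le1$ wherever
$\chi(\bar\eta_m)\ne0$, and there $|\kappa_m|\lesssim1+a_m$ by \eqref{shift}.
The modified integrand is therefore bounded in modulus by
\[
C_\chi\big((1+a_m)|w_m|+(1+a)|w|\big),
\]
which converges in $L^1(Q)$. Vitali's theorem proves \eqref{goal}.

\emph{Step 4: conclusion.} Put $F:=\cJ-\frac12\cH_z$ and
$r(x,h):=F(x+h)-F(x)-dF(x)h$. This is the left-hand side of \eqref{strict}, and
\[
\big(dF(x+h)-dF(x)\big)e=r(x,h+e)-r(x,h)-r(x+h,e).
\]
Take the supremum over $\|e\|_Z=\|h\|_Z$. It follows that, for every
$\varepsilon>0$, the map $dF$ is $\varepsilon$-Lipschitz near $z$. Thus $\cJ$ is
twice differentiable at every $z$, with Hessian $\cH_z$, and
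$\|\cH_x-\cH_z\|\le\varepsilon$ for $x$ near $z$.
\end{proof}

The usual argument for Legendre forms \cite{BoS} now applies in the single norm
of $Z$.

\begin{corollary}[\textbf{No-gap conditions}]\label{nogap}
Assume (HA), (H1)--(H4) and $\zeta>0$. Let
$Z_{ad}=\{z\in Z:z_a\le z\le z_b\}$ with measurable, possibly infinite, bounds.
Let $z_*\in Z_{ad}$ satisfy \eqref{VI}. Put $d:=\B^*w+\zeta z_*$ and
\[
\mathcal C:=\{h\in Z:\ h\ge0\text{ on }\{z_*=z_a\},\
h\le0\text{ on }\{z_*=z_b\},\ dh=0\text{ a.e.}\}.
\]
If $z_*$ is a local minimizer in $Z$, then $\cH_{z_*}\ge0$ on $\mathcal C$.
Moreover, $\cH_{z_*}>0$ on $\mathcal C\setminus\{0\}$ if and only if there is
$\delta>0$ such that
\[
\cJ(z)\ge\cJ(z_*)+\delta\|z-z_*\|_Z^2
\quad\text{for all }z\in Z_{ad}\text{ with }\|z-z_*\|_Z\le\delta .
\]
\end{corollary}

\begin{proof}
For $h\in\mathcal C$ and $t>0$, let $z_*+th_t$ be the pointwise projection of
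$z_*+th$ onto $[z_a,z_b]$. Then $|h_t|\le|h|$, $dh_t=0$, and $h_t\to h$ in $Z$
as $t\downarrow0$. Taylor's formula gives both necessity statements.

Conversely, suppose that $\cH_{z_*}>0$ on $\mathcal C\setminus\{0\}$ and that
quadratic growth fails. Then there are points $z_*+t_mh_m\in Z_{ad}$ with
$t_m\downarrow0$, $\|h_m\|_Z=1$, $h_m\rightharpoonup h$ and
\[
t_m^{-1}(d,h_m)_Z+\tfrac12\cH_{z_*}(h_m)\le o(1).
\]
By \eqref{VI}, $dh_m\ge0$ a.e. It follows that $h\in\mathcal C$ and
$\limsup\cH_{z_*}(h_m)\le0$. Since $d\cS(z_*)$ is compact,
$d\cS(z_*)h_m\to d\cS(z_*)h$ in $L^2(Q)$. We have $wf''(u_*)\in L^1(Q)$, so
Lemma \ref{tail} and the cutoff $\chi$ allow us to pass to the limit in the
integral term of $\cH_{z_*}(h_m)$. Hence
$\cH_{z_*}(h)+\zeta(1-\|h\|_Z^2)\le0$. This is impossible both for $h=0$ and for
$h\ne0$.
\end{proof}

\section{Applications and limiting examples}\label{s6}

Let $\Omega\subset\R^n$ be a bounded smooth domain, with $n\ge1$ arbitrary. Each
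operator below is associated with a symmetric Dirichlet form whose domain embeds
compactly into $L^2$. Thus (HA) and (H1) hold.

\subsection{Distributed controls}
Let $A$ be a spectral power of order $s\in(0,1]$ of the Dirichlet or Neumann
Laplacian, or the integral fractional Laplacian with zero exterior values. Let
$\B$ be extension by zero from a measurable set $D\subset\Omega$. Then (H3)(a)
and the condition on $\B$ in (H4) hold.

\begin{example}
Let $f$ be a polynomial of odd degree at least three, with negative leading
coefficient and $f(0)=0$, or let $f=-\sinh$. Then $f$ satisfies (H2) and (H4).
So Section \ref{s4} applies for all $n$, $s$ and $\gamma$, and so does
Section \ref{s5} if the data are bounded. For comparison, the condition for the
cubic in \cite[Example 6.1]{AGW} requires $n<8s$.
\end{example}

\begin{example}
For $r>0$, the function $f(u)=ru-r(u^+)^2$ satisfies (H2). If $u_0\ge0$ and
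$z\ge0$, then $y:=Uu_0+Kz$ satisfies $y\prec y$. Lemma \ref{kato} gives
$|u|+G|g(u)|\le u+Gg(u)$, whence $u\ge0$. Thus Theorems \ref{exist} and
\ref{first} cover the Fisher--KPP equation with nonnegative data and controls.
\end{example}

\subsection{Neumann, Robin and Wentzell controls}
Let $D=\partial\Omega$, and let $A$ be the Laplacian with a Neumann condition,
or with a Robin condition whose coefficient is bounded and nonnegative. The
operator $\B^*$ is the trace, which is bounded on $V_{3/4}=H^{3/4}(\Omega)$. For
the Wentzell--Robin Laplacian of \cite[Section 6.3]{AGW}, the underlying measure
space is $\overline\Omega$ with the sum of volume and surface measure, and
$\B z=(0,z)\in V_0$. In both cases (H3)(a) and the condition on $\B$ in (H4)
hold.

\subsection{Dirichlet controls}
Let $A$ be the Dirichlet Laplacian. The boundary condition $u=z$ on
$D=\partial\Omega$ corresponds to $\B^*v=-\partial_\nu v$. This map is bounded on
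$V_{7/4}\hookrightarrow H^{7/4}(\Omega)$, and $\B^*v\ge0$ for $0\le v\in V_2$.
The function $e=(I+A)^{-1}\B1$ solves $e-\Delta e=0$ with boundary value $1$, so
$0\le e\le1$. Hence (H3)(b) holds. For the cost \eqref{track} with
$z_Q\in L^2(Q)$, condition \eqref{VI} reads
\[
\int_0^T\!\!\int_{\partial\Omega}(\zeta z_*-\partial_\nu w)(z-z_*)\ge0
\quad\text{for all }z\in Z_{ad},
\]
with the normal derivative understood as in \eqref{Ra}.

\subsection{Three limiting examples}
Let $A$ be the Dirichlet Laplacian, $\B=I$ and $u_0=0$. The first example shows
that \eqref{zreg} can exclude the minimizer.

\begin{example}
Let $\gamma<1$, $f=0$, $c=0$, $\zeta>0$ and $A\varphi=\mu\varphi$ with
$\varphi\ne0$. Put $z_*:=-\zeta^{-1}G^*\varphi$ and $z_Q:=Gz_*-\varphi$. Then
$\nabla\cJ(z_*)=0$, so $z_*$ is the only minimizer of the strictly convex
functional \eqref{track} on $Z$. However,
\[
\partial_tz_*(t)=\zeta^{-1}(T-t)^{\gamma-1}
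E_{\gamma,\gamma}(-\mu(T-t)^\gamma)\varphi
\]
is unbounded near $T$. Thus \eqref{zreg} fails for every $\rho$.
\end{example}

For the remaining examples put $N:=n+2/\gamma$,
$L:=\partial_t^\gamma-\Delta-c$ and $L^*:=\partial_{t,T}^\gamma-\Delta-c$. Then
$GL\phi=G^*L^*\phi=\phi$ for $\phi\in C_c^\infty(Q)$. Fix $(t_0,x_0)\in Q$ and a
nonzero function $0\le\chi\in C_c^\infty(\R^{1+n})$. For small $\varepsilon$ set
\[
\chi_\varepsilon(t,x):=
\chi\big(\varepsilon^{-2/\gamma}(t-t_0),\varepsilon^{-1}(x-x_0)\big).
\]
By scaling,
$\|L\chi_\varepsilon\|_2+\|L^*\chi_\varepsilon\|_2\lesssim\varepsilon^{N/2-2}$
and $\|L^*\chi_\varepsilon\|_\infty\lesssim\varepsilon^{-2}$.

\begin{example}\label{holder}
Theorem \ref{diff} cannot be improved to $C^{1,\theta}$ with a fixed $\theta>0$,
even for $f(u)=u-u^3$ and $n=1$. Take $c=1$ and $N>6$. Put
$u_\varepsilon:=\varepsilon^{-1}\chi_\varepsilon$ and
$z_\varepsilon:=Lu_\varepsilon+u_\varepsilon^3$. Then
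$\cS(z_\varepsilon)=u_\varepsilon$, $\cS(0)=0$, $d\cS(0)=G$ and
$\|z_\varepsilon\|_2\lesssim\varepsilon^{N/2-3}$. Since
$\langle Gu_\varepsilon^3,L^*u_\varepsilon\rangle=\int_Qu_\varepsilon^4
=C\varepsilon^{N-4}$, we get
\[
\|\cS(z_\varepsilon)-d\cS(0)z_\varepsilon\|_2=\|Gu_\varepsilon^3\|_2
\gtrsim\varepsilon^{N/2-1}.
\]
If $d\cS$ is $\theta$-H\"older continuous at $0$, then
$N/2-1\ge(1+\theta)(N/2-3)$, that is, $\theta\le4/(N-6)$. This bound tends to
zero with $\gamma$. For $N>10$, the map $\cS$ is not twice Fr\'echet
differentiable at $0$.
\end{example}

\begin{example}\label{blow}
The upper bound on $f'$ cannot simply be omitted. Let $f(u)=u^2$ and $N>8$, and
take $c=0$ in \eqref{UG}. We use the test function method of Baras and Pierre
\cite{BP}. If $z\ge0$, any mild solution $u=G(u^2+z)$ is nonnegative. For
$\gamma<1$ and $\phi\in C_c^\infty(Q)$, extended by zero,
\[
\partial_{t,T}^\gamma\phi(t)=\frac{\gamma}{\Gamma(1-\gamma)}
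\int_0^\infty\frac{\phi(t)-\phi(t+s)}{s^{1+\gamma}}\,ds .
\]
Hence $L^*(\chi_\varepsilon^2)\le2\chi_\varepsilon L^*\chi_\varepsilon$, and
this also holds for $\gamma=1$. It follows that
\[
\int_Q(u^2+z)\chi_\varepsilon^2=\langle u,L^*(\chi_\varepsilon^2)\rangle
\le C\varepsilon^{-2}\int_Qu\chi_\varepsilon
\le\int_Qu^2\chi_\varepsilon^2+C'\varepsilon^{N-4}.
\]
This fails for $z=\Lambda\varepsilon^{-4}\chi_\varepsilon$ with a large fixed
$\Lambda$, and then $\|z\|_2\lesssim\varepsilon^{N/2-4}\to0$. So $\cS$ is not
defined on any neighborhood of $0$ in $Z$.
\end{example}

\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{lin}}]
For $\gamma<1$ let $\Phi_\gamma\ge0$ be the Wright function. The classical
subordination formulas (see \cite{GW}) state that, for all real $x$,
\[
E_{\gamma,1}(-x)=\int_0^\infty\Phi_\gamma(\tau)e^{-\tau x}d\tau,\qquad
E_{\gamma,\gamma}(-x)=\gamma\int_0^\infty\tau\Phi_\gamma(\tau)e^{-\tau x}d\tau .
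\]
For $\gamma=1$ both functions equal $e^{-x}$. Put
$p_\mu(t):=t^{\gamma-1}E_{\gamma,\gamma}(-\mu t^\gamma)\ge0$. The Laplace
transforms of $p_\mu$ and $E_{\gamma,1}(-\mu t^\gamma)$ are
$(s^\gamma+\mu)^{-1}$ and $s^{\gamma-1}(s^\gamma+\mu)^{-1}$. In particular
$\int_0^\infty p_\mu=1/\mu$ for $\mu>0$.

By (H1) and symmetry, $e^{-tA}$ is a positive contraction on every
$L^p(\Omega)$. Thus $E_{\gamma,1}(-t^\gamma A_\lambda)$ and the kernel of
$G_\lambda$ are positive, with norms at most
$E_{\gamma,1}((c-\lambda)t^\gamma)$ and $p_{\lambda-c}(t)$. Young's inequality
gives (i).

On the eigenspace of an eigenvalue $\lambda_i$ of $A$, the operator $G_\lambda$
is convolution with $p_\mu$, where $\mu=\lambda_i+\lambda-c$. The identities in
(ii) follow in $L^2$ from the Laplace transforms, and in $L^1$ by density. For
$\mu>0$ the convolution has norm at most $1/\mu$. This gives the boundedness in
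(iii). It also shows that, for $\alpha>-2$, $G_\lambda:\cV_\alpha\to L^2(Q)$ is
the norm limit of its restrictions to finitely many eigenspaces. These are
compact, because $p_\mu$ is a limit in $L^1(0,T)$ of bounded kernels.

After extension by zero in time, the convolution with $\mu>0$ has Fourier
multiplier $m(\tau)=((i\tau)^\gamma+\mu)^{-1}$. Since
$\operatorname{Re}(i\tau)^\gamma\ge0$, we have $|m|\le1/\mu$ and
$\operatorname{Re}m\ge\mu|m|^2$. Also $\lambda m\to1$ as $\lambda\to\infty$.
Plancherel's theorem gives the strong limit in (ii) and, with $\mu=\lambda_i+1$,
statement (iv).

Under (H3)(b), $\B^*G_\lambda^*$ is positive by (i) and (iii). Hence so is
$G_\lambda\B$. With $e:=(I+A)^{-1}\B1$, the Laplace transforms give
$G_\sigma\B1=e-U_\sigma e$. Thus $K1=(I+\sigma G)(e-U_\sigma e)$ is bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{wp}}]
We repeatedly write $g(v)-g(\tilde v)=a(v-\tilde v)$ with $a\ge0$, and likewise
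for $g_j$ with $0\le a\le j$. Uniqueness then follows from Lemma \ref{kato}(i)
with $y=\psi=0$. The estimates \eqref{lip} for $\cS_j$ follow from
Lemma \ref{star}(i) and (ii). Fix $R$, let $\|z\|_Z\le R$, and put
$u_j:=\cS_j(z)$.

\emph{Step 1: truncated data.} Put $u_0^M:=u_0\one_{\{|u_0|\le M\}}$. Put
$z^M:=z$ in case (a), and $z^M:=z\one_{\{|z|\le M\}}$ in case (b). Let $u_j^M$
solve the truncated equation with these data. By Lemma \ref{kato}(i),
\[
\|g_j(u_j)-g_j(u_j^M)\|_G\le\varepsilon_M:=\big\|U|u_0-u_0^M|\big\|_1
+\sup_{\|z\|_Z\le R}\big\|K|z-z^M|\big\|_1 .
\]
We have $\varepsilon_M\to0$. Indeed, in case (b) the last norm is at most
$R\|\one_{\{|z|>M\}}K^*1\|_Z$, and $\{|z|>M\}$ has measure at most $R^2/M^2$.

Write $Uu_0^M+Kz^M=y+Gh$, where $h=\B z$ in case (a) and $h=0$ in case (b). Then
$\|y\|_\infty\le L$ with $L$ depending only on $M$. The function $v:=u_j^M-y$
satisfies $v=G(h-g_j(u_j^M))$. It is bounded in $L^2(Q)$ by \eqref{lip}, so
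\eqref{energy} bounds $\langle g_j(u_j^M),v\rangle$ from above. Considering
$|s|\ge2L$ and $|s|<2L$ separately, we find
$g_j(s)(s-y)\ge\frac12g_j(s)s-4L^2\Theta(2L)$. Hence
\begin{equation}\label{gu}
\int_Qg_j(u_j^M)u_j^M\le C_M
\end{equation}
with $C_M$ independent of $j$ and of $\|z\|_Z\le R$.

\emph{Step 2: tails.} Splitting according to whether $|u_j^M|>r$, we obtain for
all $r,s>0$
\[
\big\|g_j(u_j)\one_{\{|u_j|>s\}}\big\|_G\le\varepsilon_M
+\|G^*1\|_\infty\Big(\frac{C_M}{r}+r\Theta(r)\frac{\|u_j\|_2^2}{s^2}\Big).
\]
Let $\tau(s)$ be the supremum of the left-hand side over $j$ and $\|z\|_Z\le R$.
Choosing first $M$, then $r$, and then $s$ large, we see that $\tau(s)\to0$ as
$s\to\infty$.

\emph{Step 3: convergence.} Let $i\ge j\ge\Theta(s)$. Then
\[
u_i-u_j+G\big(g_j(u_i)-g_j(u_j)\big)=G\big(g_j(u_i)-g_i(u_i)\big),
\]
and $|g_j(u_i)-g_i(u_i)|\le|g_i(u_i)|\one_{\{|u_i|>s\}}$. Lemma \ref{kato}(i)
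and the triangle inequality give
\[
\|u_i-u_j\|_1+\|g_i(u_i)-g_j(u_j)\|_G\le2\tau(s).
\]
Thus $u_j$ converges in $L^1(Q)$ to some $u$, uniformly for $\|z\|_Z\le R$.
Along a subsequence, $u_i\to u$ and $g_i(u_i)\to g(u)$ a.e. By Fatou's lemma,
$g(u)\in L^1_G$ and $\|g(u)-g_j(u_j)\|_G\to0$. Hence \eqref{mild2} holds.
Fatou's lemma also gives \eqref{lip}, and in particular $u\in L^2(Q)$.

In case (a) with $M\ge\|u_0\|_{L^\infty(\Omega)}$ we have $u_j^M=u_j$. Then
\eqref{gu} gives $g(u)u\in L^1(Q)$, and so $g(u)\in L^1(Q)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{abstract}}]
Let $P(t):=t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma A)$ be the kernel of $G$. The
bound $|E_{\gamma,\gamma}(-x)|\lesssim(1+x)^{-1}$ for $x\ge0$ gives
\[
\|P(t)\|_{\cL(V_\delta,V_{\delta+\theta})}\lesssim t^{\gamma(1-\theta/2)-1},
\qquad\delta\in\R,\quad0\le\theta<2,\quad0<t\le T .
\]
By the assumptions on the exponents, $q'<\infty$ and
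\[
P\in L^1\big((0,T);\cL(V_\beta,V_\alpha)\big)\cap
L^{q'}\big((0,T);\cL(V_{\widetilde\alpha},V_\alpha)\big).
\]
The same bounds hold from $V_{-\alpha}$ into $V_{-\beta}$ and
$V_{-\widetilde\alpha}$, respectively. Consequently
$F(u,z):=u-Uu_0-Gf(u)-G\B z$ defines a $C^1$ map $X\times Z_q\to X$.

For $u\in X$, the operators $f'(u(t))$ are uniformly bounded in
$\cL(V_\alpha,V_\beta)$. Therefore $\eta\mapsto G(f'(u)\eta)$ is a contraction
on $X$ with the weight $e^{-\xi t}$, for large $\xi$. So $d_uF$ is invertible.
The same estimate, with $f'(u)$ replaced by its mean over the segment between
two solutions, gives uniqueness. The implicit function theorem proves (i).

Likewise $w\mapsto G^*(f'(u)^*w)$ is a contraction on $L^1((0,T);V_{-\beta})$
with the weight $e^{-\xi(T-t)}$. This gives a unique $w$. Since
$\nu:=f'(u)^*w+k\in L^1((0,T);V_{-\alpha})$, Young's inequality shows that
$w=G^*\nu\in L^{q'}((0,T);V_{-\widetilde\alpha})$. This is (ii).

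Finally, $\eta=d\cS(z)h$ solves $\eta=G(f'(u)\eta+\B h)$. By Fubini's theorem,
\[
\langle\nu,\eta\rangle=\langle w,f'(u)\eta\rangle+\langle w,\B h\rangle,
\qquad\text{that is,}\qquad
\langle k,\eta\rangle=\int_0^T(\B^*w,h)_{L^2(D)}\,dt .
\]
Since $\mathcal U$ is open, $z_*+\tau(z-z_*)\in Z_{ad}\cap\mathcal U$ for
$z\in Z_{ad}$ and small $\tau>0$. Differentiating $\cJ$ along this segment
proves (iii).
\end{proof}

\end{document}
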